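# Catalogue-Optimal Scheduling with Immediate Decision and the Price of Censored Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that must accept or drop each request on arrival usually faces a fixed catalogue of task types. Learning guarantees for such servers are nevertheless measured against the competitive ratio of the worst catalogue. We ask what ratio the actual catalogue permits, and whether it can be earned when mean rewards are unknown and only completed tasks give feedback. For known rewards, we define a polynomial-time computable peeling index $\kappa_M$ and prove that the optimal deterministic ratio of every catalogue on $M$ machines lies between $1/(10M\kappa_M)$ and $4M/\kappa_M$. For unknown rewards, we show that the exact optimal ratio can be learned. The minimax regret over horizon $T$ is $\tilde\Theta(\sqrt T)$ when arrivals are fixed in advance, and $\tilde\Theta(T^{2/3})$ when they react to the scheduler. Censoring is responsible for the larger rate: if every arriving type reveals a reward sample, the rate returns to $\tilde\Theta(\sqrt T)$.

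## 1 INTRODUCTION

Serverless platforms and edge devices often cannot queue requests. A request is started at once or lost, and an interrupted request pays nothing. Wang et al. [2026] study this problem on $M$ machines with lengths at most $L$ and $N$ task types of unknown mean reward. Their scheduler, MRDF, gives each machine a range of lengths. Their learner, S-UCB, is measured against the fraction $1/(3ML^{1/M})$ of the offline optimum, a choice justified by a worst-case construction.

That construction needs a special relation between lengths and rewards. A real service has one particular relation, which may be much more favorable. If rewards are roughly proportional to lengths, for example, a ratio independent of $L$ is possible, while MRDF can still lose a factor of order $L^{1/M}$ (Section 6). Small regret against the worst-case factor then says little.

We therefore ask: *what is the best ratio for the catalogue at hand, and what does it cost to learn to achieve it?* The second question differs from the usual bandit problem because the target factor itself depends on the unknown means. A type that a good scheduler never completes may still determine how the other types should be treated.

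Our contributions are as follows.

- **The Ratio of Every Catalogue:** For each fixed $M$, one combinatorial index determines the optimal deterministic ratio up to a constant factor (Theorems 4.2 and 4.3). The matching scheduler dedicates each machine to one class of tasks, with classes obtained by peeling the catalogue.
- **Learning the Exact Ratio:** For arrivals fixed in advance, as in Wang et al. [2026], we obtain regret $\tilde O(M\sqrt{NT})$ against the optimal *randomized* ratio of the unknown catalogue (Theorem 5.2). The bound does not depend on $L$ or on any gap.
- **The Price of Censoring:** For adaptive arrivals, the minimax regret is $\tilde\Theta(T^{2/3})$ with censored feedback and $\tilde\Theta(\sqrt T)$ without censoring (Theorems 5.3–5.5). One machine and three types suffice for the separation.

## 2 RELATED WORK

**Worst-Case Ratios.** With known rewards, the problem is preemptive online interval scheduling. Woeginger [1994] obtained the ratio $1/4$ on one machine for certain convex reward functions of the length, and for decreasing ones. He also showed that no constant is possible for rewards $\ell^\beta$ with $0<\beta<1$. Borodin et al. [2026] give a recent account. Bounds of order $\log L/L$ for one machine appear in related models [Ting, 2008, Dürr et al., 2009], and Canetti and Irani [1998] treat randomization.

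Our adversary combines the slowly growing rewards used in deterministic lower bounds, including that of Wang et al. [2026], with nesting in the style of Canetti and Irani. Our scheduler uses Woeginger's doubling rule and the earliest-finish rule of Faigle and Nawijn [1995]. Machines have previously been dedicated to ranges of density [Koren and Shasha, 1994] and of length [Wang et al., 2026]. What is new is an index that makes the two bounds meet on every catalogue.

**Fixed Task Sets.** Chatterjee et al. [2013, 2014] study the competitive ratio of a given, known set of real-time tasks on one processor. They compute it through graph games and automata over scheduler states. They do not give a structural characterization or consider learning.

**Bandits with Competitive Benchmarks.** Levy et al. [2024] learn unknown weights in paging using both upper and lower confidence bounds. Genalti et al. [2026] obtain $\tilde O(\sqrt{NT})$ approximate regret for packet scheduling, including a factor that is optimal for a given number of types. These factors are worst-case over the means.

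Our fixed-arrival learner builds on the combination of online algorithms by experts [Blum and Burch, 2000, Chawla et al., 2017] with few switches [Geulen et al., 2010]. The testing argument behind our $T^{2/3}$ bound comes from partial monitoring [Cesa-Bianchi et al., 2006]. Our contribution is to exhibit that structure in a problem where every reward earned is observed.

## 3 SETTING

**Scheduling from a Catalogue.** There are $M$ machines and a known set $\mathcal A\subseteq[N]\times[L]$ of admissible (type, length) pairs. Type $n$ has mean reward $\mu_n\in[0,1]$. An instance $I$ is a finite collection of tasks drawn from $\mathcal A$. Task $k$ arrives in slot $b_k$, reveals its type and length $\ell_k$, and *occupies* slots $b_k,\dots,e_k-1$, where $e_k=b_k+\ell_k$. It is completed if one machine runs it in all these slots. Each machine runs at most one task per slot. We may assume that at most $M$ copies of each pair arrive per slot.

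For a vector $v$ of type values, let $R_A^v(I)$ be the value completed by scheduler $A$, and let $R^v_{\rm OPT}(I)$ be the offline optimum. Define $\alpha_{\det}(\mu)$ as the largest $\alpha\le1$ for which some deterministic online scheduler satisfies
$$R_A^\mu(I)\ge\alpha R^\mu_{\rm OPT}(I)\quad\text{for all }I.$$
Define $\alpha_{\rm rand}(\mu)\ge\alpha_{\det}(\mu)$ in the same way, using the expected value of a randomized scheduler. Both maxima exist by compactness. Deterministic schedulers form a closed subset of a product of finite sets, and each $R_A^v(I)$ depends on finitely many coordinates.

**Learning Model.** Rewards of type $n$ are independent samples from a 1-subgaussian distribution with unknown mean $\mu_n$. Under *censored* feedback, a reward is seen only on completion. Under *uncensored* feedback, the learner also sees, at the end of each slot, one fresh sample of each type that arrived in it.

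Arrivals are *fixed* if they are chosen in advance. They are *adaptive* if those of slot $t$ may depend on the history before $t$. All tasks end within the known horizon $T\ge2$. The regret at factor $\alpha$ is
$$\mathrm{Reg}_\alpha(T)=\mathbb E\big[\alpha R^\mu_{\rm OPT}(I)-R^\mu_{\rm ALG}(I)\big].$$

We use $\alpha_{\rm rand}(\mu)$ for fixed arrivals and $\alpha_{\det}(\mu)$ for adaptive arrivals. A standard argument shows that no larger factor admits sublinear regret, even with known means (cf. Ben-David et al. [1994]). By compactness, a larger factor already fails within some finite horizon. The minimax theorem (for fixed arrivals) or backward induction (for adaptive arrivals) then gives an adversary that forces a positive expected deficit within that horizon. Repeating it gives linear regret.

## 4 CATALOGUE-OPTIMAL SCHEDULING WITH KNOWN REWARDS

Tasks of value zero can be ignored. In this section the catalogue is the set
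$$C=\{(\ell,\mu_n):(n,\ell)\in\mathcal A,\ \mu_n>0\},$$
assumed nonempty. Its elements are *items*. An item $j$ has length $\ell_j$, value $w_j$ and density $w_j/\ell_j$.

### 4.1 THE PEELING INDEX AND THE LIMIT IT IMPOSES

A running task is a liability if, before it ends, the adversary can accumulate far more value using tasks that are each too small to justify a switch. The following definition makes this precise. For $S\subseteq C$, let $d_S(x)$ be the largest density of an item of $S$ with value at most $x$, or $0$ if there is none.

**Definition 4.1.** Fix $c\ge2$, a set $S\subseteq C$ and an item $j$. Put $x_0=w_j/c$ and $s_0=0$. If $d_S(x_0)>0$, define the *challengers* $j_1,j_2,\dots$ of $j$ as follows. Let $j_i$ be a densest item of $S$ with value at most $x_{i-1}$, with ties broken by a fixed order, and set
$$x_i=x_{i-1}+w_{j_i}/c,\qquad s_i=s_{i-1}+\ell_{j_i}.$$
Let $h$ be the first index with $x_h\ge w_j$. We say that $S$ *beats* $j$ if $d_S(x_0)>0$ and $s_h\le\ell_j$.

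Starting from $S_0(c)=C$, define
$$S_{m+1}(c)=\{j\in S_m(c): S_m(c)\text{ beats }j\}.$$
The *peeling index* $\kappa_M$ is the smallest $c\in\{2,4,8,\dots\}$ with $S_M(c)=\emptyset$.

If $S$ beats $j$, then
$$\sum_{i\le h}\ell_{j_i}\le\ell_j,\qquad \sum_{i\le h}w_{j_i}\ge(c-1)w_j,\qquad w_{j_i}\le\frac1c\Big(w_j+\sum_{r<i}w_{j_r}\Big).\tag{1}$$
Each of the first $h$ challengers has value below $w_j$, so $c-1<h\le L$. Only $O(\log L)$ values of $c$ therefore need to be tried, and each sequence needs to be followed for at most $L$ steps. Thus $\kappa_M$ is computable with a number of operations polynomial in $N$, $L$ and $M$.

**Theorem 4.2.** *For every catalogue, $\alpha_{\det}\le4M/\kappa_M$.*

The adversary keeps $M+1$ nested tasks present, each a challenger of the one above. The scheduler must miss one of them, and the adversary then waits for that task to end. The proof is in Appendix A.

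### 4.2 PEEL, HOLD AND FINISH ALGORITHM

Take $c=\kappa_M$. The layers $S_{m-1}(c)\setminus S_m(c)$, for $m\in[M]$, partition $C$. Machine $m$ serves layer $m$ and uses the set $S=S_{m-1}(c)$, which beats none of that layer's items.

The challenger sequence now serves as a clock. For an item $j$ of the layer, put $X_j(s)=x_i$ when $s_i\le s<s_{i+1}$. If $j$ has no challengers, put $X_j(s)=w_j/c$ for all $s$. A task uses the clock of its item.

**Algorithm 1: Peel, Hold and Finish (PHF), for machine $m$**

Maintain a running task $a$, a threshold $x$ and a mode. In slot $t$, consider only arrivals from layer $m$.

1. If $a$ is running in mode *hold*, set $x=X_a(t-b_a)$.
2. If the machine is idle and a task arrives, or if the machine is busy and an arrival has value above $2cx$, let $a$ be the most valuable arrival. Set $x=w_a/c$ and enter mode *hold*.
3. Call an arrival *dense* if its density exceeds $d_S(x)$. If there is one, let $k$ be a shortest dense arrival. If the mode is *hold*, or if $e_k<e_a$, set $a=k$ and enter mode *finish*.
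4. Run $a$, if there is one. The machine becomes idle when $a$ completes.

**Theorem 4.3.** *For every catalogue, PHF has competitive ratio at least $1/(10M\kappa_M)$. Consequently,*
$$\frac1{10M\kappa_M}\le\alpha_{\det}\le\frac{4M}{\kappa_M}.$$

*Proof sketch:* Since the last completion, one offline machine can have collected only $O(cx)$ from this layer. A held task is worth more than $x$ because it is not beaten. A dense task is worth more than $x$ by the definition of $d_S$. Whichever task completes therefore pays for the whole busy period. Appendix B gives the full proof.

*Remark 4.4.* The machines of PHF never cooperate. On every catalogue, cooperation can therefore improve the ratio by at most a factor $40M^2$, regardless of $L$, $N$ and the rewards.

## 5 CATALOGUE-OPTIMAL SCHEDULING WITH UNKNOWN REWARDS

Let $\Lambda=\ln(2NMT^2)$ and $\beta(s)=\sqrt{2\Lambda/s}$. After $s$ samples of type $n$, let $\underline u_n$ and $\bar u_n$ be $\hat\mu_n-\beta(s)$ and $\hat\mu_n+\beta(s)$, clipped to $[0,1]$. With no samples, use $0$ and $1$.

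Draw the sample sequence of each type in advance. Let $\mathcal E$ be the event that $|\hat\mu_n-\mu_n|\le\beta(s)$ for every $n$ and every $s\le MT$. The subgaussian tail bound and a union bound give $\Pr(\mathcal E^c)\le1/T$. Any schedule has value at most $MT$, so each use of $\mathcal E$ below costs at most $M$ in expectation.

Running the optimal scheduler for $\bar u$ gives no direct guarantee, because the optimistic catalogue may have a worse ratio than the true one. We instead value the learner's tasks optimistically and the optimum's tasks pessimistically.

**Lemma 5.1.** *For all $0\le\underline u\le\bar u\le1$, there is a deterministic scheduler $A=A[\underline u,\bar u]$ such that*
$$R_A^{\bar u}(I)\ge\alpha_{\det}(\mu)\,R_{\rm OPT}^{\underline u}(I)\quad\text{for all }I\text{ and all }\underline u\le\mu\le\bar u.$$
*There is also a randomized scheduler that satisfies this in expectation with $\alpha_{\rm rand}(\mu)$.*

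*Proof.* By compactness, choose $A$ to maximize the $\alpha\le 1$ for which $R_A^{\bar u}\ge\alpha R_{\rm OPT}^{\underline u}$ on all instances. For any $\mu$ in the box, the optimal scheduler for $\mu$ satisfies this inequality with $\alpha=\alpha_{\det}(\mu)$, so the maximum is at least that large. The randomized case is identical. □

### 5.1 FIXED ARRIVALS

**Algorithm 2: Optimistic Selection among Schedulers**

Cover $[0,1]^N$ by $T^N$ boxes of side $1/T$. For each box, draw one deterministic scheduler from the randomized scheduler of Lemma 5.1. Call these the *experts*, and simulate all of them on the arrivals. Set $\eta=\sqrt{N\ln T/T}$, and divide time into blocks of $B=\lceil\sqrt{T/N}\rceil$ slots.

1. At the start of each block, recompute $\bar u$ and freeze it for the block.
2. Let $g_t(e)\in[0,M]$ be the $\bar u$-value that expert $e$ completes at the end of slot $t$. Set $p_t(e)\propto\exp\big(\frac\eta M\sum_{s<t}g_s(e)\big)$.
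3. In the first slot of a block, draw an expert $E_t\sim p_t$ afresh. In other slots, draw $E_t$ given $E_{t-1}$ from a maximal coupling of $p_{t-1}$ and $p_t$.
4. Each machine copies the corresponding machine of $E_t$ if that task has just arrived or is already running on it. Otherwise it idles.

**Theorem 5.2.** *With fixed arrivals and censored feedback, Algorithm 2 satisfies, for every $\mu$,*
$$\mathrm{Reg}_{\alpha_{\rm rand}(\mu)}(T)=O\big(M\sqrt{NT\Lambda}\big).$$

The proof is in Appendix C.1. For $M=1$, the bound is optimal up to the logarithm. With unit lengths and every type arriving in every slot, the factor is $1$ and the problem is an ordinary bandit. Its minimax regret is $\Omega(\sqrt{NT})$ for $2\le N\le T$ [Lattimore and Szepesvári, 2020, Theorem 15.2].

### 5.2 ADAPTIVE ARRIVALS

**Algorithm 3: Explore on Arrival**

Set $q=\lceil(T/(NL))^{2/3}\Lambda^{1/3}\rceil$, and use only exploration samples in the estimates.

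1. If no exploration is in progress and a task arrives whose type has fewer than $q$ samples, drop all running tasks. *Explore* by running that task to completion, rejecting everything else meanwhile.
2. Call each maximal interval of non-exploration slots an *epoch*. In each epoch, run a fresh copy of $A[\underline u,\bar u]$ on that epoch's arrivals.

**Theorem 5.3.** *With adaptive arrivals and censored feedback, the deterministic Algorithm 3 satisfies, for every $\mu$,*
$$\mathrm{Reg}_{\alpha_{\det}(\mu)}(T)=O\big(M(NL\Lambda)^{1/3}T^{2/3}\big).$$

In ordinary bandits, separating exploration from exploitation is wasteful. Here it gives the best possible exponent.

**Theorem 5.4.** *Let $M=1$, $N=L=3$ and $n=\lfloor T/5\rfloor\ge15^3$. There are an admissible set, an adaptive arrival rule and two mean vectors such that every learner with censored feedback, even a randomized one, has*
$$\mathrm{Reg}_{\alpha_{\det}(\mu)}(T)\ge n^{2/3}/56$$
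*for one of the two vectors.*

*Proof.* Type 1 has length 3 and constant reward $1$. Type 2 has length 1 and constant reward $2/3$. Type 3 has length 1 and reward distribution $\mathcal N(z,1)$, where $z=1/3\pm\varepsilon$ and $0<\varepsilon\le1/15$.

**Step 1: Two schedulers.** When idle, both schedulers start an arrival in the priority order 2, 1, 3. The scheduler *Hold* never preempts. The scheduler *Switch* preempts only when a type-2 task arrives in the second slot of a running type-1 task, and it then runs that type-2 task.

Every arrival lies in a busy period, which runs from a start on an idle machine to the next completion. We compare that completion with the optimum's tasks that arrive in the period.

A period begun by type 2 or type 3 lasts one slot, and the optimum earns at most $3/2$ times as much as the scheduler. In a period begun by type 1, no type-2 task arrives in the first slot. Moreover, any type-1 task used by the optimum is its last task arriving in that period. There are three cases.

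- Hold earns $1$, against at most $z+2/3+1$.
- Switch, if it preempts, earns $2/3$, against at most $z+1$.
- Switch, if it does not preempt, earns $1$, against at most $2z+1\le\frac32(1+z)$.

Hence $1/\alpha_{\det}\le\min\{5/3+z,\ \frac32(1+z)\}$. For $z=1/3+\varepsilon$ and $z=1/3-\varepsilon$, respectively, $\alpha_{\det}$ is at least
$$\alpha_+=\frac1{2+\varepsilon},\qquad \alpha_-=\frac1{2-3\varepsilon/2}.$$
It suffices to bound the regret at these factors from below.

**Step 2: The arrivals.** The adversary plays $n$ rounds of five slots. In the first slot of a round, it releases one task of type 1 and one of type 3.

- If the learner does not run the type-1 task, nothing more arrives in the round. This is outcome X.
- Otherwise, tasks of types 1 and 2 arrive in the second slot. If the learner runs the type-2 task, nothing more arrives. This is outcome S.
- Otherwise, one more type-1 task arrives in the third slot. This is outcome H.

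In outcome H, the three type-1 tasks all occupy the third slot, so the learner completes at most one. The regret of a round is therefore bounded below as follows.

| Outcome | Learner, at most | Optimum, at least | Regret if $z=\frac13+\varepsilon$ | Regret if $z=\frac13-\varepsilon$ |
|---|---|---|---|---|
| X | $z$ | $1$ | $\frac16-\frac{5\varepsilon}4\ge\frac1{12}$ | $\frac16$ |
| S | $\frac23$ | $1+z$ | $\frac{\varepsilon}{3(2+\varepsilon)}\ge\frac\varepsilon7$ | $0$ |
| H | $1$ | $\frac53+z$ | $0$ | $\frac{\varepsilon}{4-3\varepsilon}\ge\frac\varepsilon4$ |

**Step 3: Information.** Let $P_+$ and $P_-$ be the laws of the history under the two means, and let $Z$ count the rounds with outcome X. Only these rounds can produce a type-3 sample. The chain rule gives $\mathrm{KL}(P_+\|P_-)\le2\varepsilon^2\,\mathbb E_+Z$.

If $\mathbb E_+Z\ge1/(4\varepsilon^2)$, the regret under $P_+$ is at least $1/(48\varepsilon^2)$.

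Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. Let $G$ be the event that at least $n/2$ rounds have outcome H. The two regrets then sum to at least
$$\frac n2\cdot\frac\varepsilon7\,\big(P_+(G^c)+P_-(G)\big)\ge\frac{n\varepsilon}{28}.$$
Taking $\varepsilon=n^{-1/3}$ proves the claim in both cases. □

In this example, type 3 matters only through what the optimum earns from it. Its mean decides whether to hold or to switch, yet neither choice reveals anything about it. Removing the censoring removes this obstacle on every catalogue.

**Theorem 5.5.** *With adaptive arrivals and uncensored feedback, a deterministic learner achieves $\mathrm{Reg}_{\alpha_{\det}(\mu)}(T)=O(M\sqrt{NT\Lambda})$ for every $\mu$. Regret $\Omega(\sqrt T)$ is unavoidable on the admissible set of Theorem 5.4.*

Theorems 5.3 and 5.5 are proved in Appendix C.2.

## 6 EXAMPLES

Let $V$ be the ratio of the largest to the smallest value in $C$, and let $D$ be the corresponding ratio of densities.

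**Proposition 6.1.**

*(a) We have $\kappa_M\le2+2\min\{V,D\}^{1/M}$. If $N\le M$, then $\kappa_M=2$.*

*(b) Suppose $C$ has one item of each length $\ell\in[L]$, with value proportional to $\ell^\theta$, where $0<\theta<1$. Put $\gamma=\min\{\theta,1-\theta\}$. For fixed $M$,*
$$\alpha_{\det}=\Theta\big(L^{-\gamma/M}\big).$$

*Proof.* (a) If $\kappa_M>2$, then $S_M(c)\ne\emptyset$ for $c=\kappa_M/2$. By (1), a beaten item has a challenger at least $c$ times less valuable. It also has a challenger at least $c-1$ times as dense. Descending through $M$ levels gives $M+1$ distinct values, $V\ge c^M$ and $D\ge(c-1)^M$.

(b) Part (a) gives $\kappa_M\le2+2L^{\gamma/M}$. Conversely, let $2\le c\le L^{\gamma/M}/2$ and $K=\lceil c^{1/\gamma}\rceil$, so that $K^M\le L$. We show by induction on $m\le M$ that $S_m(c)$ contains every item of length $\ell\ge K^m$. This is clear for $m=0$.

For the inductive step, the shortest item of $S_{m-1}(c)$ is its densest and has length $\lambda\le K^{m-1}$. The quotient $r=\ell/\lambda\ge K$ satisfies $r^\theta\ge c$ and $r^{1-\theta}\ge c$. Every challenger of the item of length $\ell$ is therefore this shortest item, and
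$$h=\lceil(c-1)r^\theta\rceil\le cr^\theta\le r.$$
So $s_h=h\lambda\le\ell$, and the item is beaten. Hence $\kappa_M>L^{\gamma/M}/2$, and Theorem 4.3 finishes the proof. □

Part (b) gives the exact polynomial rate behind Woeginger's impossibility result for concave powers, for every fixed number of machines.

**Comparison with MRDF.** For fixed $M$ and large $L$, take the items $(L,1)$ and $(\ell_0,2\ell_0/L)$, where $\ell_0=\lfloor L^{1-1/M}\rfloor+1$. If they arrive together, MRDF sends both to the same machine and picks the denser one. Its ratio is $O(L^{-1/M})$. Since $D=2$, PHF has ratio at least $1/(60M)$ on this catalogue.

## 7 DISCUSSION AND EXTENSION

**Learning in polynomial time.** Algorithms 2 and 3 attain the exact factor but are not efficient. For horizon $T$, the schedulers of Lemma 5.1 can be found by a finite but very large computation. PHF gives an efficient substitute.

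**Corollary 7.1.** *A deterministic polynomial-time learner attains the regret bound of Theorem 5.3 at factor $\alpha_{\det}(\mu)/(160M^2)$.*

The proof is in Appendix C.2.

**Limitations.** The bounds of Theorem 4.3 differ by a factor $40M^2$, so they do not determine the dependence on a growing number of machines. Theorem 5.4 settles the exponent of $T$, but not the dependence on $N$, $L$ and $M$. We have not evaluated the algorithms experimentally.

## 8 CONCLUSION

For any fixed number of machines, the peeling index determines the deterministic competitive ratio of every catalogue up to a constant. A learner can attain the exact optimal ratio without knowing the rewards. Its regret is of order $\sqrt T$, up to logarithms, when arrivals are fixed or feedback is uncensored. When arrivals adapt and feedback is censored, it may have to pay to evaluate tasks it would otherwise never run, and the optimal order becomes $T^{2/3}$.

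## A PROOF OF THEOREM 4.2

The claim is trivial if $\kappa_M=2$. Otherwise put $c=\kappa_M/2\ge2$, so that $S_M=S_M(c)$ is nonempty. Fix a deterministic scheduler.

**Step 1: A tree of possible tasks.** The root has level $M$, is an item of $S_M$, and arrives in slot 1. A node of level $m\ge1$ is an item of $S_m$. Its children are its first $h$ challengers in $S_{m-1}$, placed back to back starting at its own arrival slot. By (1), the children occupy disjoint intervals inside the interval of their parent.

To *launch* a node is to release it together with its first child, that child's first child, and so on down to level 0.

**Step 2: The adversary.** Launch the root. After any launch, the path from the root to the newly released leaf consists of $M+1$ released tasks that all occupy the current slot. Some task $v$ on this path is not run in that slot. Proceed as follows.

1. Mark $v$ and all nodes below it on the path as *cut*. Their unreleased descendants are never released.
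2. While $v$ is the last child of its parent, replace $v$ by that parent and mark it *exhausted*.
3. If $v$ is the root, stop. Otherwise, release nothing until slot $e_v$, and then launch the next sibling of $v$.

The tree is finite, so the process stops. At that point, every released task is either cut or exhausted.

**Step 3: Charging.** On the tree of released tasks, define
$$F(v)=\max\Big\{w_v,\ \sum_{u\text{ child of }v}F(u)\Big\}.$$
One offline machine can earn $F(\text{root})$. Also, the values $F(v)$ on any one level sum to at most $F(\text{root})$.

The top task of each cut is never completed, since it was not run in a slot that it occupies. A completed task is therefore of one of two kinds.

- It is an exhausted node $v$. All its children were released, so (1) gives $w_v\le F(v)/(c-1)\le2F(v)/c$. Charge it to $v$.
- It is the last released child of a cut node $v$. By the third inequality in (1), its value is at most $2F(v)/c$. Charge it to $v$.

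Each node receives at most one charge, and nodes of level 0 receive none. Summing over levels $1,\dots,M$ gives
$$R_{\rm ALG}\le\frac{2M}cF(\text{root})\le\frac{4M}{\kappa_M}R_{\rm OPT}.\qquad\square$$

## B PROOF OF THEOREM 4.3

Fix a machine and its layer, and write $d=d_S$.

**Step 1: The clock.** For each item $j$ of the layer and each $0\le s\le\ell_j$, we claim
$$X_j(s)<w_j,\qquad\sum_{u=0}^sd(X_j(u))\le cX_j(s).\tag{2}$$
This is immediate if $j$ has no challengers. Otherwise, let $s_i\le s<s_{i+1}$. Since $j$ is not beaten, $s_h>\ell_j$. Hence $i<h$ and $x_i<w_j$. The sum in (2) is at most
$$\sum_{r=1}^{i+1}w_{j_r}=cx_i-w_j+w_{j_{i+1}}\le cx_i-w_j+x_i\le cx_i.$$

**Step 2: Segments.** A *segment* begins whenever the condition in line 2 of PHF holds. It ends with the next completion or just before the next segment begins, whichever comes first. Every arrival of the layer lies in a segment.

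Consider a segment $[t_0,t_1]$. Let $x(t)$ be the threshold after line 2 in slot $t$, and put $y=x(t_1)$. The threshold is nondecreasing within the segment, and every arrival in the segment has value at most $2cy$.

Let $t'$ be the slot in which mode *finish* begins, or $t_1$ if it never does. Then $x(t')=y$, and (2) gives $\sum_{t=t_0}^{t'}d(x(t))\le cy$.

After any dense arrival $k$, the mode is *finish* and $e_a\le e_k$. The time $e_a$ cannot increase again within the segment. Hence
$$t_1\le e_k-1\quad\text{for every dense arrival }k\text{ of the segment.}\tag{3}$$
If $t'<t_1$, apply (3) to the task $k$ selected at $t'$. This gives $\sum_{t'<t\le t_1}d(y)\le\ell_kd(y)<w_k\le2cy$. In all cases,
$$\sum_{t=t_0}^{t_1}d(x(t))\le3cy.$$

**Step 3: The offline value of a segment.** Take any single-machine schedule of the layer, and consider its tasks that arrive in the segment. At most one of them occupies slot $t_1$, and that task has value at most $2cy$.

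The others end before slot $t_1$, so by (3) they are not dense. Since $d(x(t))$ is nondecreasing, each has value at most the sum of $d(x(t))$ over the slots it occupies. These sets of slots are disjoint. The schedule therefore earns at most $5cy$ from the segment.

**Step 4: Summation.** If a segment ends without a completion, the next one starts with a threshold above $2y$. Group the segments into consecutive runs, each ending at a completion. If the final threshold of a run is $y^*$, the geometric sum shows that the offline schedule earns at most $10cy^*$ from that run.

The completed task has value above $y^*$. In mode *hold*, this follows from (2). In mode *finish*, the task belongs to $S$ and has density above $d(y^*)$, which forces its value above $y^*$.

Thus the machine earns at least $1/(10c)$ of any single-machine schedule of its layer. The optimum, restricted to one layer, consists of $M$ such schedules. Summing over the layers gives $R_{\rm OPT}\le10Mc\,R_{\rm PHF}$. □

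## C ANALYSIS OF THE LEARNING ALGORITHMS

### C.1 PROOF OF THEOREM 5.2

We may assume $N\le T$, since the regret never exceeds $MT$.

**Step 1: A good expert.** Let $e^*$ be the expert of a box containing $\mu$. A schedule completes at most $MT$ tasks, so changing all values by at most $1/T$ changes its total by at most $M$. Lemma 5.1 gives
$$\mathbb E R^\mu_{e^*}\ge\alpha_{\rm rand}(\mu)R^\mu_{\rm OPT}-2M.$$
On $\mathcal E$ we have $\sum_tg_t(e^*)\ge R^\mu_{e^*}$. Hence
$$\mathbb E\sum_tg_t(e^*)\ge\alpha_{\rm rand}(\mu)R^\mu_{\rm OPT}-3M.$$

**Step 2: Exponential weights.** For every sequence of gains in $[0,1]$ and $K$ experts, exponential weights has regret at most $\ln K/\eta+\eta T/8$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Therefore, on every sample path,
$$\sum_t\langle p_t,g_t\rangle\ge\sum_tg_t(e^*)-M\Big(\frac{N\ln T}\eta+\frac{\eta T}8\Big).$$

Condition on the experts and on the history before a block. The arrivals are fixed and $\bar u$ is frozen, so all $g_t$ and $p_t$ in the block are then deterministic. It follows that $E_t$ has conditional law $p_t$, and $\mathbb E\,g_t(E_t)=\mathbb E\langle p_t,g_t\rangle$.

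Moreover, $p_{t+1}\ge\exp(-\eta)\,p_t$ coordinatewise. A switch within a block therefore has probability at most $\eta$. The expected total number of switches is at most $T/B+\eta T$.

**Step 3: Copying.** A task completed by $E_t$ in slot $t$ is also completed by the learner, unless the selected expert changed after that task arrived. Charge a missed task to the last such switch. It is one of the at most $M$ tasks that the new expert runs in the slot of the switch. Each switch therefore costs at most $M$.

**Step 4: Estimation.** At the learner's $r$-th completion of a type, the frozen index uses at least $r-MB$ samples. Let $T_n$ be the number of completions of type $n$, so $\sum_nT_n\le MT$. On $\mathcal E$, the total overestimate of the learner's completed tasks is at most
$$NMB+\sum_n\sum_{s\le T_n}2\beta(s)\le NMB+4\sqrt{2NMT\Lambda}.$$

Combining the four steps gives
$$\mathrm{Reg}\le4M+M\Big(\frac{N\ln T}\eta+\frac{9\eta T}8+\frac TB+NB\Big)+4\sqrt{2NMT\Lambda}=O\big(M\sqrt{NT\Lambda}\big).\qquad\square$$

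### C.2 PROOFS OF THEOREMS 5.3 AND 5.5 AND COROLLARY 7.1

**An inequality for one epoch.** Work on $\mathcal E$. Consider an epoch $J$ with arrivals $I_J$, in which the learner runs a fresh copy of $A=A[\underline u,\bar u]$. Let $\delta_t$ be the largest width $\bar u_n-\underline u_n$ among the types arriving in slot $t$, or $0$ if none arrives.

Any schedule completes at most $M$ tasks that arrive in a given slot. By Lemma 5.1,
$$\alpha_{\det}(\mu)R^\mu_{\rm OPT}(I_J)\le R_A^{\bar u}(I_J)+M\sum_{t\in J}\delta_t\le R_A^\mu(I_J)+2M\sum_{t\in J}\delta_t.$$
The learner completes every task that $A$ completes on $I_J$, except for at most $M$ tasks still running when the epoch ends. The regret of the epoch is therefore at most
$$M+2M\sum_{t\in J}\delta_t.\tag{4}$$
This holds on every sample path in $\mathcal E$, so adaptivity is harmless. These bounds can be added because the offline optimum is subadditive over any partition of the arrivals.

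**Proof of Theorem 5.3.** There are at most $Nq$ explorations. They cover at most $NqL$ slots, and the optimum earns at most $MNqL$ from tasks arriving in those slots. There are at most $Nq+1$ epochs, and $\delta_t\le2\beta(q)$ throughout them. By (4),
$$\mathrm{Reg}\le MNqL+M(Nq+1)+4MT\beta(q)+M.$$
If $NL\le T$, substituting $q$ gives the claim. Otherwise the claim follows from $\mathrm{Reg}\le MT$. □

**Proof of Theorem 5.5.** The learner never explores, and it estimates the means from the samples revealed by arrivals. It starts a new epoch, with updated bounds, whenever some type's sample count reaches a power of two. The number of epochs is at most
$$\min\{T,\ 1+N(1+\log_2T)\}=O\big(\sqrt{NT\Lambda}\big).$$

In the $r$-th slot in which a type arrives, where $r\ge2$, its frozen bounds use at least $r/2$ samples. Their width is then at most $4\sqrt{\Lambda/r}$. This bound also holds for $r=1$.

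Charge each slot with arrivals to a type attaining $\delta_t$. A type charged $t_n$ times contributes at most $8\sqrt{\Lambda t_n}$. Since $\sum_nt_n\le T$, we obtain $\sum_t\delta_t\le8\sqrt{NT\Lambda}$. Summing (4) proves the upper bound.

For the lower bound, use the construction of Theorem 5.4 with $\varepsilon=1/(2\sqrt{2n})$. Each round reveals at most two type-3 samples, so $\mathrm{KL}(P_+\|P_-)\le4\varepsilon^2n=1/2$. The last display of that proof gives regret at least $n\varepsilon/56=\Omega(\sqrt T)$ for one of the two means. □

**Proof of Corollary 7.1.** In each epoch of Algorithm 3, retain only the fully explored types with $\hat\mu_n\ge3\beta(q)$. Run PHF on these types with values $\hat\mu_n$, or idle if there are none.

On $\mathcal E$, the omitted arrivals have means at most $4\beta(q)$. They contribute at most $4MT\beta(q)$ to the optimum. For retained types, $\mu_n/\hat\mu_n\in[2/3,4/3]$. Passing between $\mu$ and $\hat\mu$ therefore changes the ratio of any scheduler by a factor of at most 2.

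Deleting types cannot decrease the optimal ratio, so the estimated catalogue has optimal ratio at least $\alpha_{\det}(\mu)/2$. By Theorem 4.3, PHF attains at least a $1/(40M^2)$ fraction of that ratio. Under the true means, it thus attains at least $\alpha_{\det}(\mu)/(160M^2)$ on the retained types. The exploration, restart and failure-event costs are the same as in Theorem 5.3. □
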